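# STATISTICS ON RIEMANNIAN MANIFOLDS: UNIQUENESS OF MEANS ON AN OPEN SET IMPLIES ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $U$ be an open subset of a complete connected Riemannian manifold of dimension $d$. Suppose that every distribution on at most $d+2$ points of $U$ has a unique intrinsic mean. We prove that every distribution $Q$ with $Q(U)=1$ and finite second moment then has a unique intrinsic mean, that the cut locus of this mean misses $U$, that the Hessian of the Fréchet function at the mean is positive definite, and that the sample mean is asymptotically normal. The hypothesis is also necessary, no curvature bound is required, and $d+2$ cannot be lowered. In the planar shape space of $k$-ads, these sets $U$ are exactly the open sets on which every finitely supported distribution has a unique extrinsic mean. For $k\ge4$ some of them lie in no ball of the classical radius $\pi/4$.

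## 1. Introduction

Directions, axes and shapes are observations on curved spaces, and nonparametric inference about their location rests on the limit law of a sample mean. Let $(M,g)$ be a complete connected Riemannian manifold of dimension $d$, with distance $d_g$. The **Fréchet function** of a probability measure $Q$ is

$$F_Q(p)=\int_M d_g^2(p,x)\,Q(dx),\qquad p\in M. \tag{1.1}$$

When $F_Q$ is finite, its global minimizers are the **intrinsic means**, or simply the means, of $Q$. A **sample mean** $\mu_n$ is a mean of the empirical distribution of iid observations $X_1,\dots,X_n$ from $Q$. The central limit theorem of [5] needs three things: a unique mean $\mu$, control of the data near the **cut locus** $C(\mu)$, and an invertible Hessian $\Lambda$ of $F_Q$ at $\mu$. Bhattacharya and Bhattacharya [3] sought the weakest restriction on the support of $Q$ that secures all three. The purposes of this article are (i) to characterize the open sets that can serve as such a restriction, (ii) to bound the asymptotic dispersion on these sets by means of curvature, and (iii) to identify these sets in the **planar shape space** $\Sigma_2^k$ of [13].

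The classical restriction is a ball. Let $r_*=\min\{\operatorname{inj}(M),\pi/\sqrt{\overline C}\}$, where $\overline C\ge0$ bounds the sectional curvatures from above. Building on W. S. Kendall [14], Theorem 2.2 of [3] gives $\Lambda>0$ when the support lies in the ball of radius $r_*/2$ about the mean. Afsari [1], extending an argument of Buss and Fillmore [7] for spheres, obtained global uniqueness and $\Lambda>0$ for a ball of this radius with any center. Schötz [19] has found the optimal constants in the variance inequality for such balls, and Pal [17] has found sharp support thresholds for nondegeneracy on spheres. The central limit theorems of [4] and [11] admit much larger supports, but they assume that $\Lambda$ is invertible. For a single distribution this does not follow from uniqueness, as the smeary examples of [9] show.

Call a nonempty open set $U\subseteq M$ **admissible** if every probability measure on at most $d+2$ points of $U$ has exactly one mean. This is plainly necessary for a central limit theorem about "the" mean of every distribution on $U$. Our main result, Theorem 2.5, is that it is sufficient. For all $Q$ with $Q(U)=1$ and finite $F_Q$, it implies uniqueness, avoidance of the cut locus, $\Lambda>0$ and asymptotic normality. The set $U$ need not be convex, connected or bounded. The balls above are admissible by [1], so the theorem contains the nonsingularity and normality assertions of [3, Section 2].

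Theorem 2.6 is a version for one compactly supported distribution: the three requirements hold exactly when uniqueness survives small perturbations near the support. Theorem 3.1 turns admissibility in $\Sigma_2^k$ into an eigenvalue condition. Corollary 3.2 then gives admissible sets whose circumradius tends to $\pi/2$ as $k\to\infty$, whereas $r_*/2=\pi/4$.

Several ideas in the proof have precedents. Using a fixed point theorem to pass from uniqueness of nearest points to a stronger property is familiar from the theory of Chebyshev sets [20]. Huckemann and Lytchak [12] add a small atom and use a topological obstruction to show that nonuniqueness is dense on noncontractible spaces; their atom may lie far from the support. That $Q(C(\mu))=0$ is proved in [15, 16]. Ahidar-Coutrix, Le Gouic and Paris [2] derive a variance inequality in nonnegative curvature by assuming that $\mu$ remains a mean when the data are pushed outward along geodesics. Here that property is deduced from uniqueness.

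The standard facts on cut loci and Jacobi fields that we use are in do Carmo [8].

## 2. Asymptotic distribution and uniqueness

In this section a measure is a finite Borel measure with finite second moment. Its Fréchet function and, if it is nonzero, its means are defined as above. We write $Q_i\to Q$ if the total masses converge and $F_{Q_i}\to F_Q$ locally uniformly. This holds for weakly convergent measures on a fixed compact set. It also holds almost surely for empirical distributions, by the uniform strong law. A mean $y$ of $Q_i$ satisfies $Q_i(M)\,d_g^2(y,p)\le4F_{Q_i}(p)$ for every $p$. This gives the following continuity property.

**(C)** If $Q_i\to Q\neq0$, then any sequence of means of the $Q_i$ is bounded, and its cluster points are means of $Q$.

Fix $\mu\in M$ and write $\exp$ for $\exp_\mu$. Put

$$D_\mu=\{v\in T_\mu M: d_g(\mu,\exp v)=|v|\},\qquad D_\mu^\circ=\{v: tv\in D_\mu\text{ for some }t>1\}.$$

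The set $D_\mu^\circ$ is open and star-shaped, and $\exp$ maps it diffeomorphically onto $M\setminus C(\mu)$. The set of pairs $(p,x)$ with $x\notin C(p)$ is open and symmetric, and $d_g^2$ is smooth on it. By a theorem of Bishop [6], the points joined to $\mu$ by at least two minimizing geodesics are dense in $C(\mu)$.

For a measure $P$ on $T_\mu M$, let $\exp P$ be its image in $M$ and let $P^a$ be its translate by $a\in T_\mu M$. A mean of $\exp P$ is also called a mean of $P$. We say that $P$ is **centered** if $\int v\,P(dv)=0$. By Borel selection, every measure on $M$ is the image of a measure on $D_\mu$, called a **lift**. Finally, set

$$\Delta(y,v)=d_g^2(y,\exp v)-|v|^2,\qquad y\in M,\ v\in D_\mu .$$

Thus $\mu$ is a mean of a measure $P$ on $D_\mu$ if and only if $\int\Delta(y,v)P(dv)\ge0$ for all $y$.

**Lemma 2.1.** (a) *If $\mu$ is a mean of a measure $P$ on $D_\mu$, then $P$ is centered.*

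(b) *If $v\in D_\mu$, $0<\tau<1$ and $y\ne\mu$, then $\Delta(y,\tau v)>\tau\Delta(y,v)$.*

*Proof.* (a) Vary the geodesic $t\mapsto\exp(tv)$, keeping its end point fixed. The first variation of energy gives

$$\limsup_{s\downarrow0}s^{-1}\Delta(\exp(sw),v)\le-2\langle v,w\rangle .$$

For $s\le1$ the quotient is at most $2|v||w|+|w|^2$. By Fatou's lemma, $\int\langle v,w\rangle P(dv)\le0$ for every $w$.

(b) Let $r=|v|$, $x=\exp v$, $x'=\exp(\tau v)$ and $e=d_g(y,x')-\tau r$. The triangle inequality gives $d_g(y,x)\le r+e$, so

$$\Delta(y,\tau v)=2\tau re+e^2\ge\tau\Delta(y,v)+(1-\tau)e^2 .$$

If $\Delta(y,\tau v)=\tau\Delta(y,v)$, then $e=0$ and $d_g(x,y)=d_g(x,x')+d_g(x',y)=r$. For $r=0$ this says that $y=\mu$. For $r>0$, the given geodesic from $x$ back to $x'$, followed by a minimizing geodesic to $y$, is minimizing and hence unbroken. Its length is $r$, so again $y=\mu$. □

For $v\in D_\mu^\circ$, let $H(v)$ be the Hessian of $d_g^2(\cdot,\exp v)$ at $\mu$. Let $A_v$ be the differential of $\exp$ at $v$, which is invertible.

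**Lemma 2.2.** *If $t>1$ and $tv\in D_\mu^\circ$, then*

$$H(v)-\frac1tH(tv)=2\int_1^t(A_{sv}^*A_{sv})^{-1}\frac{ds}{s^2}>0. \tag{2.1}$$

*Proof.* Work in a parallel orthonormal frame along $s\mapsto\exp(sv)$. Let $J,N$ be the matrix solutions of the Jacobi equation with $J(0)=\dot N(0)=0$ and $\dot J(0)=N(0)=I$. Then $J(s)=sA_{sv}$. We have $H(sv)w=-2s\dot Y(0)$, where $Y$ is the Jacobi field with $Y(0)=w$ and $Y(s)=0$. Hence $H(sv)/s=2J(s)^{-1}N(s)$. The Wronskian identities $J^*\dot J=\dot J^*J$ and $\dot J^*N-J^*\dot N=I$ give

$$\frac{d}{ds}(J^{-1}N)=(J^*J)^{-1}(J^*\dot N-\dot J^*N)=-(J^*J)^{-1}.$$

Integrate from $1$ to $t$. □

**Lemma 2.3.** *Let $V\subseteq\mathbb R^d$ be open, with $0$ in its convex hull. Suppose $\varphi:V\to\mathbb R$ satisfies $\int\varphi\,dP\ge0$ for every centered, finitely supported $P$ on $V$. Then there is $L\in\mathbb R^d$ such that $\varphi(v)\ge\langle L,v\rangle$ on $V$.*

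*Proof.* The convex hull of the graph of $\varphi$ misses the ray $\{0\}\times(-\infty,0)$. Separating these sets gives $(\ell,\beta)\ne0$ with $\beta\ge0$ and $\langle\ell,v\rangle+\beta\varphi(v)\ge0$ on $V$. The convex hull of $V$ is a neighborhood of $0$, so $\beta\ne0$. □

Uniqueness enters through the next proposition. It says that after a small perturbation the mean can be returned exactly to its old position by translating part of the data.

**Proposition 2.4.** *Let $P\ne0$ have compact support in $D_\mu^\circ$, let $R$ be a measure on $M$, possibly zero, and suppose $\mu$ is the only mean of $\exp P+R$. Let $P_i\to P$ weakly on a fixed compact subset of $T_\mu M$, and let $R_i\to R$. Suppose that for some $\epsilon_0>0$ each of the measures*

$$Q_i^a=\exp P_i^a+R_i,\qquad |a|\le\epsilon_0,$$

*has a unique mean. Then for every large $i$ there is $a$ with $|a|\le\epsilon_0$ such that $\mu$ is the mean of $Q_i^a$.*

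*Proof.* Let $m$ be the mass of $P$, let $Q^a=\exp P^a+R$, and put

$$G(a,w)=\int d_g^2(\exp w,\exp(v+a))\,P(dv). \tag{2.2}$$

This function is smooth near $(0,0)$, and $\nabla_wG(a,0)=-2\int v\,P(dv)-2ma$. Choose $\eta>0$, smaller than the injectivity radius at $\mu$, so that the following hold for $|a|,|w|\le\eta$: the support of $P^a$ lies in $D_\mu^\circ$, $G$ is smooth, and $\|\partial_a\nabla_wG+2mI\|\le m$. Integrating the mixed derivative gives

$$G(a,w)-G(a,0)-G(0,w)+G(0,0)\ge-2m\langle a,w\rangle-m|a||w| .$$

Since $\mu$ minimizes $F_{Q^0}$, it follows that

$$F_{Q^a}(\exp w)-F_{Q^a}(\mu)\ge-2m\langle a,w\rangle-m|a||w|. \tag{2.3}$$

By (C), choose $0<\epsilon\le\min(\eta,\epsilon_0)$ so that all means of $Q^a$, $|a|\le\epsilon$, lie in the open ball $B(\mu,\eta)$. We claim that

$$\exp(-sa)\text{ is not a mean of }Q^a\quad\text{if }|a|=\epsilon,\ 0\le s\le\eta/\epsilon. \tag{2.4}$$

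For $s>0$ the right side of (2.3), at $w=-sa$, is $ms\epsilon^2>0$. For $s=0$, let $\tilde R$ be a lift of $R$. The measures $P+\tilde R$ and $P^a+\tilde R$ cannot both be centered, so Lemma 2.1(a) proves the claim.

If $a_i\to a$, then $Q_i^{a_i}\to Q^a$. By (C) and compactness, for large $i$ and all $|a|\le\epsilon$ the mean of $Q_i^a$ is $\exp w_i(a)$ with $|w_i(a)|<\eta$. The map $w_i$ is continuous, by uniqueness and (C).

Suppose $w_i$ has no zero for infinitely many $i$. Brouwer's theorem then gives a fixed point $a_i$ of $a\mapsto-\epsilon w_i(a)/|w_i(a)|$. Thus $|a_i|=\epsilon$ and $w_i(a_i)=-s_ia_i$ with $0<s_i<\eta/\epsilon$. Passing to a convergent subsequence and using (C), we contradict (2.4). □

We can now prove the main result. Inequalities between symmetric matrices are in the sense of quadratic forms.

**Theorem 2.5.** *For a nonempty open set $U\subseteq M$ the following are equivalent.*

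(a) *Every probability measure on at most $d+2$ points of $U$ has a unique mean.*

(b) *Every probability measure $Q$ with $Q(U)=1$ and finite $F_Q$ has a unique mean $\mu$, and $U\cap C(\mu)=\emptyset$. With $\tilde X_j=\exp_\mu^{-1}X_j$, the matrix $\Lambda=E\,H(\tilde X_1)$ is finite and positive definite, and*

$$\sqrt n\,\exp_\mu^{-1}\mu_n\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad\Sigma=4E(\tilde X_1\tilde X_1'). \tag{2.5}$$

*When they hold, the set $\widehat U$ of the means of all such $Q$ is open and contains $U$, and $\mu$ is the only point $p\in\widehat U$ with $\int\exp_p^{-1}x\,Q(dx)=0$.*

*If in addition the sectional curvatures are at least $-b^2$, $b\ge0$, put $r=d_g(\mu,X_1)$ and $\delta=d_g(X_1,M\setminus U)$. Then*

$$\Lambda\ge2\kappa I,\qquad\operatorname{tr}(\Lambda^{-1}\Sigma\Lambda^{-1})\le\frac{F_Q(\mu)}{\kappa^2},\qquad\kappa=E\,\frac{br\,\sinh b\delta}{\sinh br\,\sinh b(r+\delta)}>0. \tag{2.6}$$

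*The fraction is read as a limit if $b=0$, $r=0$ or $\delta=\infty$. For $b=0$ it is $\delta/(r+\delta)$.*

*Proof.* Statement (b) includes (a). Assume (a). For now let $\widehat U$ be the set of means of measures on at most $d+2$ points of $U$; Step 6 shows that this is the set in the statement. Point masses show that $U\subseteq\widehat U$. In Steps 1–4 we fix $\mu\in\widehat U$ and consider the open set

$$V=\{v\in D_\mu^\circ:\exp v\in U\}.$$

*Step 1: $\mu$ is a mean of every centered, finitely supported probability measure $P_*$ on $V$.*

Take a probability measure on at most $d+2$ points of $U$ with mean $\mu$. Lift each atom to one vector of $D_\mu$, and multiply these vectors by a number $\tau<1$ close to $1$. By Lemma 2.1 this gives a centered probability measure $P_0$ on at most $d+2$ points of $V$, with mean $\mu$.

Let $S$ be the union of the supports of $P_0$ and $P_*$. The centered probability measures on $S$ form a polytope $\Pi$, cut out of the nonnegative orthant by $d+1$ linear equations. An element with $l$ atoms is relatively interior to a face of dimension at least $l-d-1$. So vertices have at most $d+1$ atoms, and points of edges have at most $d+2$. Let $\Pi'$ be the set of elements with at most $d+2$ atoms. It is a union of faces and contains all vertices and edges. The edge graph of a polytope is connected, so $\Pi'$ is connected.

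The elements of $\Pi'$ with mean $\mu$ form a closed set containing $P_0$. This set is also open in $\Pi'$. Indeed, let $P_i\to P$ in $\Pi'$, where $P$ has mean $\mu$, and choose $\epsilon_0$ with $S+a\subset V$ for $|a|\le\epsilon_0$. By (a), Proposition 2.4 applies with $R_i=R=0$. So for large $i$ some $P_i^a$ has mean $\mu$. Both $P_i^a$ and $P_i$ are then centered, and therefore $a=0$.

Hence every element of $\Pi'$, and in particular every vertex of $\Pi$, has mean $\mu$. The Fréchet function is linear in the measure, so $\mu$ is a mean of $P_*$.

*Step 2: $U\cap C(\mu)=\emptyset$.*

Otherwise Bishop's theorem gives $x\in U$ with $x=\exp v_1=\exp v_2$ for distinct $v_1,v_2\in D_\mu$. Let $P$ be a vertex of a polytope $\Pi$ as above, so that $P$ has at most $d+1$ atoms. Let $R_i$ be the mass $1/i$ at $x$. For small $a$, the measure $\exp P^a+R_i$ sits on at most $d+2$ points of $U$. By Proposition 2.4 one of these measures has mean $\mu$. Applying Lemma 2.1(a) to its two lifts gives $a+v_1/i=0=a+v_2/i$, a contradiction. Consequently $V=\exp^{-1}U\cap D_\mu$.

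*Step 3: two pointwise inequalities.*

Let $y\ne\mu$. By Step 1 and Lemma 2.3 there is $L_y$ with $\Delta(y,v)\ge\langle L_y,v\rangle$ on $V$. Each $v\in V$ has a multiple $tv\in V$ with $t>1$, so Lemma 2.1(b) gives

$$\Delta(y,v)>t^{-1}\Delta(y,tv)\ge\langle L_y,v\rangle,\qquad v\in V. \tag{2.7}$$

On integrating, we obtain:

$$\text{if }Q(U)=1,\ F_Q<\infty\text{ and }\int\exp_\mu^{-1}x\,Q(dx)=0,\text{ then }\mu\text{ is the only mean of }Q. \tag{2.8}$$

Step 1 also gives $\int H\,dP\ge0$ for centered, finitely supported $P$ on $V$, since a Hessian at a minimum is nonnegative. So for each $w\in T_\mu M$ there is $L'_w$ with $\langle H(v)w,w\rangle\ge\langle L'_w,v\rangle$ on $V$. Let $T(v)=\sup\{t:tv\in V\}\in(1,\infty]$. Use the last inequality at $tv\in V$, apply (2.1), and let $t\to T(v)$. This gives

$$\langle H(v)w,w\rangle\ge\langle L'_w,v\rangle+2\int_1^{T(v)}\langle(A_{sv}^*A_{sv})^{-1}w,w\rangle\frac{ds}{s^2},\qquad v\in V. \tag{2.9}$$

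*Step 4: $\widehat U$ is open.*

Take $P$ as in Step 2 and $G$ as in (2.2). By (2.9), $\partial_w^2G(0,0)=\int H\,dP>0$. Also $\partial_a\nabla_wG(0,0)=-2I$. For small $a$, the mean $\exp w(a)$ of $P^a$ belongs to $\widehat U$ and solves $\nabla_wG(a,w)=0$, and $w(a)\to0$ as $a\to0$ by (C). By the implicit function theorem, $a\mapsto w(a)$ is a local diffeomorphism at $0$. So $\widehat U$ contains a neighborhood of $\mu$.

*Step 5: every finitely supported probability measure on $U$ has a unique mean, and it lies in $\widehat U$.*

Let $S\subset U$ be finite, and let $\mathcal G$ be the set of probability measures on $S$ that have a mean in $\widehat U$. It contains the point masses. By Lemma 2.1(a) and (2.8), each member of $\mathcal G$ has only one mean. So $\mathcal G$ is open in the simplex of probability measures on $S$, by (C) and Step 4.

To see that it is closed, let $Q_i\in\mathcal G$ tend to $Q$. Along a subsequence their means $p_i$ tend to a mean $p$ of $Q$. By Carathéodory's theorem there is a probability measure $Q_i'$ on at most $d+1$ points of $S$ with $\int\exp_{p_i}^{-1}x\,Q_i'(dx)=0$. Its mean is $p_i$, by (2.8). A cluster point of the $Q_i'$ has at most $d+1$ atoms and has mean $p$. Thus $p\in\widehat U$ and $Q\in\mathcal G$. Hence $\mathcal G$ is the whole simplex.

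*Step 6: general $Q$.*

Let $Q(U)=1$ and $F_Q<\infty$. Let $\mu$ be any mean of $Q$, and let $\tilde Q$ be a lift to $D_\mu$. Choose a compact $K\subset D_\mu\cap\exp^{-1}U$ with $\tilde Q(K)>0$, and then $\tau\in(0,1)$ with $\exp(\tau K)\subset U$. Let $P$ be $\tau^{-1}$ times the image of $\tilde Q|_K$ under $v\mapsto\tau v$, and let $R=\exp(\tilde Q|_{D_\mu\setminus K})$. By Lemma 2.1(b), $\mu$ is the only mean of $\exp P+R$.

Approximate $P$ and $R$ by finitely supported measures $P_i$ on $\tau K$ and $R_i$ on $U$, for instance by multiples of empirical distributions. Step 5 supplies the uniqueness needed in Proposition 2.4. So $\mu$ is the mean of a finitely supported measure on $U$, and $\mu\in\widehat U$ by Step 5.

Now Step 2 gives $U\cap C(\mu)=\emptyset$, Lemma 2.1(a) gives $E\tilde X_1=0$, and (2.8) gives uniqueness. The assertions about $\widehat U$ follow from Step 4 and (2.8).

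*Step 7: the limit law.*

Choose $\eta>0$ so that $\overline B(\mu,2\eta)\subset\widehat U$ and the injectivity radius exceeds $\eta$ on $\overline B(\mu,\eta)$. By Step 2, $h(x,w)=d_g^2(x,\exp w)$ is smooth in $w$ for $x\in U$ and $|w|\le\eta$. We claim that for some constant $c$,

$$\sup_{|w|\le\eta}\|\partial_w^2h(x,w)\|\le c\,(1+d_g(\mu,x)),\qquad x\in U. \tag{2.10}$$

Let $y=\exp w$ and $l=d_g(y,x)$. For $l\le\eta$ the bound follows from compactness. For $l>\eta$ we use Calabi's barrier argument. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=y$ and $\gamma(l)=x$. The arc $\gamma([-\eta,0])$ lies in $\widehat U$, so it contains no cut point of $x$. Thus $\gamma$ minimizes on $[-\eta,l]$, and

$$l+\eta-d_g(\cdot,\gamma(-\eta))\le d_g(\cdot,x)\le l-\eta+d_g(\cdot,\gamma(\eta)),$$

with equality at $y$. The Hessians of the two outer functions at $y$ are uniformly bounded, by compactness. Hence so is that of $d_g(\cdot,x)$. Squaring and passing to normal coordinates gives (2.10).

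It follows that $\Lambda$ is finite and is the Hessian of $F_Q$ at $\mu$. Taking expectations in (2.9) yields

$$\Lambda\ge2E\int_1^{T(\tilde X_1)}(A_{s\tilde X_1}^*A_{s\tilde X_1})^{-1}\frac{ds}{s^2}>0. \tag{2.11}$$

The rest is the usual Taylor argument, as in [5]. The sample mean is unique, and by (C) it depends continuously on the sample and tends to $\mu$ almost surely. For large $n$, the vector $w_n=\exp_\mu^{-1}\mu_n$ satisfies

$$\Lambda_nw_n=\frac2n\sum_{j=1}^n\tilde X_j,\qquad\Lambda_n=\frac1n\sum_{j=1}^n\int_0^1\partial_w^2h(X_j,tw_n)\,dt .$$

By (2.10) and the uniform strong law, $\Lambda_n\to\Lambda$ almost surely. The classical central limit theorem now gives (2.5).

*Step 8: the curvature bound.*

Prolong the geodesic from $\mu$ to $X_1$ by a length less than $\delta$. The added arc stays in $U$, so it does not meet $C(\mu)$. Therefore $T(\tilde X_1)\ge1+\delta/r$. Rauch's theorem gives $\|A_v\|\le\sinh(b|v|)/(b|v|)$ on $D_\mu^\circ$. The integral in (2.11) is thus at least $I$ times

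$$\int_1^{1+\delta/r}\frac{b^2r^2}{\sinh^2(brs)}\,ds=br\,\{\coth br-\coth b(r+\delta)\},$$

which is the fraction in (2.6). The trace bound follows because $\operatorname{tr}\Sigma=4F_Q(\mu)$. □

The limit in (2.5) is nonsingular whenever $\Sigma$ is, for instance when $Q$ has a density. In constant curvature, the expression for $\Lambda$ in [3, (2.6)] remains valid on every admissible set. We next turn to a single distribution.

**Theorem 2.6.** *For a compactly supported probability measure $Q$ the following are equivalent.*

(i) *$Q$ has a unique mean $\mu$, its support misses $C(\mu)$, and $\Lambda>0$.*

(ii) *The support of $Q$ has a compact neighborhood $K$ such that every probability measure on $K$ in some weak neighborhood of $Q$ has a unique mean.*

*Proof.* Assume (i), and let $K$ be any compact neighborhood of the support that misses $C(\mu)$. Choose a closed convex ball $B$ about $\mu$ so small that $d_g^2$ is smooth near $B\times K$ and $F_Q$ has positive definite Hessian on $B$. If $Q'$ on $K$ is weakly close to $Q$, then $F_{Q'}$ is strictly convex on $B$, and by (C) all means of $Q'$ lie in $B$. This proves (ii).

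Assume (ii). Let $\mu$ be the mean of $Q$ and $\tilde Q$ a lift. Denote by $P_{(t)}$ the image of $\tilde Q$ under $v\mapsto tv$; it is centered. For $\tau<1$ close to $1$, $P_{(\tau)}$ has compact support in $D_\mu^\circ$ and has the unique mean $\mu$, by Lemma 2.1(b). Its image is supported in the interior of $K$ and is weakly close to $Q$. If the interior of $K$ met $C(\mu)$, the argument of Step 2 with $P_i=(1-1/i)P_{(\tau)}$ would give a contradiction; here (ii) supplies uniqueness for large $i$ and small $a$.

So $\tilde Q$ itself has compact support in $D_\mu^\circ$. Apply Proposition 2.4 with $P=\tilde Q$, $P_i=P_{(1+1/i)}$ and $R_i=R=0$. The translation it provides is zero, by Lemma 2.1(a). Hence $\mu$ is the mean of $P_{(t)}$ for some $t>1$ for which $P_{(t)}$ is supported in $D_\mu^\circ$. Then $\int H(tv)\,\tilde Q(dv)\ge0$, and (2.1) gives $\Lambda>0$. □

*Remark 2.1.* The number $d+2$ is sharp in every dimension. On $S^d$, let $U$ be a union of small balls about the $d+2$ vertices of an inscribed regular simplex. Any $d+1$ points of $U$ miss one of the balls, so they lie in the open hemisphere opposite its center. Every distribution on them has a unique mean by [1]. The uniform distribution on the vertices does not, since its symmetry group fixes no point of $S^d$.

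*Remark 2.2.* Openness cannot be dropped. Suppose $x$ and $y$ are joined by exactly one minimizing geodesic $\gamma:[0,1]\to M$ and are conjugate along it. This occurs when $y$ is an end point of the cut arc of $x$ on an ellipsoid. The distribution with masses $1-s$ and $s$ at $x$ and $y$ has the unique mean $\gamma(s)$. Let $0<s<1$, and let $Y\ne0$ be a Jacobi field vanishing at both ends. Then $Y(s)\neq0$, while

$$\Lambda Y(s)=2(1-s)s\,\dot Y(s)-2s(1-s)\,\dot Y(s)=0.$$

*Remark 2.3.* Whenever $\operatorname{diam}M>r_*$, there are admissible sets contained in no ball of radius $r_*/2$. Let $\gamma:[0,l]\to M$ be a unit speed minimizing geodesic, and let $\Gamma$ be a compact subarc of length greater than $r_*$ that avoids its ends. Since $d_g(y,\gamma(t))\ge|d_g(y,\gamma(0))-t|$, every distribution on $\gamma$ has the point of average arc length as a mean. Apply this to a slight dilation of a distribution $Q$ on $\Gamma$. Lemmas 2.1(b) and 2.2 show that $Q$ satisfies (i) of Theorem 2.6, and $\Gamma$ misses the cut locus of its mean. If no neighborhood of $\Gamma$ were admissible, distributions with several means, supported ever closer to $\Gamma$, would accumulate at such a $Q$. The first paragraph of the last proof rules this out.

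## 3. Application to the planar shape space $\Sigma_2^k$

Let $k\ge3$. After a choice of orthonormal basis in the space of centered $k$-ads, a **pre-shape** is a unit vector $z\in\mathbb C^{k-1}$, and its shape is the complex line $[z]$. We have $d=2k-4$,

$$d_g([u],[z])=\arccos|u^*z|,\qquad C([u])=\{[z]:u^*z=0\},$$

and $r_*/2=\pi/4$. The **extrinsic means** of $Q$ are the shapes of the eigenvectors of $\int zz^*\,dQ$ belonging to its largest eigenvalue [5].

Write $d_g^2([u],[z])=\psi(|u^*z|^2)$, where $\psi(s)=\arccos^2\sqrt s$ on $[0,1]$. Then

$$\psi'(\cos^2r)=-\omega(r),\qquad\omega(r)=\frac{2r}{\sin2r}.$$

The function $\omega$ increases from $1$ to $\infty$ on $[0,\pi/2)$. So $\psi$ is convex and decreasing, and $\psi'(0+)=-\infty$.

**Theorem 3.1.** *A nonempty open set $U\subseteq\Sigma_2^k$ is admissible, and hence has all the properties in Theorem 2.5, if and only if every matrix*

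$$B=\sum_{j=1}^mc_jz_jz_j^*,\qquad m\ge1,\ c_j>0,\ [z_j]\in U, \tag{3.1}$$

*has a simple largest eigenvalue. Equivalently, every finitely supported distribution on $U$ has a unique extrinsic mean.*

*Proof.* Assume the eigenvalue condition, and let $Q$ give masses $p_j>0$ to finitely many shapes $[z_j]\in U$. On the compact convex set of nonnegative definite Hermitian matrices $\sigma$ of trace one, consider the continuous convex function

$$\Phi(\sigma)=\sum_jp_j\,\psi(z_j^*\sigma z_j).$$

It satisfies $\Phi(uu^*)=F_Q([u])$.

Let $\sigma$ minimize $\Phi$. Every $s_j=z_j^*\sigma z_j$ is positive, since otherwise the derivative of $\Phi$ towards $I/(k-1)$ would be $-\infty$. Let $B$ be the matrix (3.1) with $c_j=-p_j\psi'(s_j)$. The first order condition says that $\operatorname{tr}(B\sigma')\le\operatorname{tr}(B\sigma)$ for all competitors $\sigma'$. So the range of $\sigma$ lies in the top eigenspace of $B$, and $\sigma$ has rank one. The minimizers of $\Phi$ thus form a convex set of rank one projections, which must be a single point $uu^*$. Hence $[u]$ is the only mean of $Q$.

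Conversely, let $U$ be admissible, and suppose that the top eigenspace $W$ of a matrix (3.1) has dimension at least two. Delete the terms with $z_j\perp W$. This does not increase $B$ and does not change it on $W$. So some terms remain, and $W$ still consists of top eigenvectors.

Choose a unit vector $u_0\in W$ orthogonal to the first remaining vector $z_1$. The unit vectors of $W$ orthogonal to none of the $z_j$ are dense in the unit sphere of $W$. Take such a vector $u$ so close to $u_0$ that $[z_1-(u^*z_1)u]\in U$. This shape lies in $C([u])$.

Let $Q$ give mass $c_j/\omega(r_j)$ to $[z_j]$, where $r_j=d_g([u],[z_j])<\pi/2$. The tangent line inequality for $\psi$ gives, for every unit vector $y$,

$$F_Q([y])-F_Q([u])\ge\sum_jc_j\big(|u^*z_j|^2-|y^*z_j|^2\big)=u^*Bu-y^*By\ge0 .$$

So $[u]$ is a mean of a measure on $U$, and its cut locus meets $U$. This contradicts Theorem 2.5. □

A ball of radius $\pi/4$ about $[p]$ passes the test, because $p^*Bp>\frac12\operatorname{tr}B$. The next example uses a Hermitian variant of a condition from Rugh's complex Perron–Frobenius theory [18]. Superscripts denote coordinates.

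**Corollary 3.2.** *The open set*

$$U_+=\Big\{[z]:\ \max_{j,l}\big|\operatorname{Im}(z^j\overline{z^l})\big|<\min_{j,l}\operatorname{Re}(z^j\overline{z^l})\Big\}$$

*is admissible. It lies in no ball of radius less than $\arccos(1/\sqrt{k-1})$. This number exceeds $\pi/4$ for $k\ge4$ and tends to $\pi/2$, the diameter of $\Sigma_2^k$, as $k\to\infty$.*

*Proof.* Write a matrix (3.1) as $B=R+iS$, with $R$ real symmetric and $S$ real antisymmetric. The inequality defining $U_+$ is preserved by positive sums, so $\max|S_{jl}|<\rho:=\min R_{jl}$. Let $\xi$ be the positive Perron vector of $R$, with $\sum\xi_j=1$ and eigenvalue $\lambda$. Since $\xi^*B\xi=\lambda|\xi|^2$, the largest eigenvalue of $B$ is at least $\lambda$.

Let $v\ne0$ satisfy $\sum v_j=0$, and put $f_j=v_j/\xi_j$. Then

$$\lambda|v|^2-v^*Rv=\frac12\sum_{j,l}R_{jl}\xi_j\xi_l|f_j-f_l|^2\ge\rho\sum_j\xi_j|f_j|^2\ge\rho\Big(\sum_j|v_j|\Big)^2>|v^*Sv| .$$

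So $v^*Bv<\lambda|v|^2$ for all nonzero $v$ in a complex hyperplane, and the second eigenvalue of $B$ is less than $\lambda$. Theorem 3.1 applies.

The set $U_+$ contains all shapes with positive real coordinates, so its closure contains the $k-1$ coordinate axes. Every unit vector has a coordinate of modulus at most $1/\sqrt{k-1}$, which gives the bound on the radius. □

*Remark 3.1.* The proof of Theorem 3.1 applies unchanged to $\mathbb RP^d$, with real vectors. It follows that *a connected nonempty open set of axes is admissible if and only if no two of its axes are orthogonal.* Necessity is Theorem 2.5 for point masses. For sufficiency, orient the axes to have positive inner product with a fixed one of them. By connectedness all mutual inner products are then positive. The matrix (3.1) has the same nonzero eigenvalues as $(\sqrt{c_jc_l}\,z_j'z_l)$, and Perron's theorem applies. For means in convex subsets of $SO(3)=\mathbb RP^3$, compare [10].

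It remains to record the dispersion on an admissible subset of $\Sigma_2^k$. Identify the tangent space at $\mu=[u]$ with $u^\perp$, and let $r=|\tilde X_1|$. The eigenvalues of $\frac12H(\tilde X_1)$ are $1$ along $\tilde X_1$, $2r\cot2r=r\cot r-r\tan r$ along $i\tilde X_1$, and $r\cot r$ on their orthogonal complement. Hence

$$\langle\Lambda w,w\rangle=2E\Big[r\cot r\,|w|^2+\frac{1-r\cot r}{r^2}(\operatorname{Re}\tilde X_1^*w)^2-\frac{\tan r}{r}(\operatorname{Im}\tilde X_1^*w)^2\Big]. \tag{3.2}$$

The integrand is indefinite once $r>\pi/4$. Nevertheless (2.6), with $b=0$, gives $\Lambda\ge2E[\delta/(r+\delta)]\,I$.

*Remark 3.2.* The last term of (3.2) appears with a plus sign in [3, (3.9)]. For $k=3$ the curvature is the constant $4$, and it is the minus sign that agrees with [3, (2.6)]. The radius $0.371\pi$ in [3, Theorem 3.1] therefore cannot be used without the standing assumption made there, that the support lies in an open ball of radius $\pi/4$. For example, equal masses at two orthogonal shapes lie at distance $\pi/4$ from each of their means, and (3.2) vanishes for $w=i\tilde X_1$.
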